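# Multitasking network at high dilution: a cascade of permutation symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium states of the multitasking associative network at low storage, for a fixed fraction $d\in(2/3,1)$ of blank pattern entries and a large number $P$ of patterns. This region has been described by the symmetric mixture of all patterns and by a hybrid of that mixture with the hierarchical state. We prove that the hybrid state is unstable for $P\ge5$, and that the symmetric mixture is the equilibrium from noise $T=1-d$ down to an explicit threshold of order $\log P/\sqrt P$. There one overlap drops discontinuously to about $0.837$ times the others, whatever the value of $d$. A staircase of order $\log P$ first-order transitions follows. Below the threshold, down to $T=0$, the free energy and the distribution of the weakened overlaps are asymptotically governed by a linear program over measures. Its solutions have finitely many atoms at positive rescaled noise. Their number diverges as this noise vanishes, and the support is infinite at zero noise.

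## 1 Introduction

Since the work of Amit, Gutfreund and Sompolinsky [1] on the Hopfield model [2], associative networks have been understood through the minima of their free energy. With few patterns, the global minima of the classical model retrieve one pattern each. Mixtures are at best metastable, although their classification is still being studied [3].

Blank entries change this picture [4]. A pattern with a fraction $d$ of blanks leaves some neurons free to retrieve other patterns, so mixtures can be equilibrium states. The basic question is then how the network divides its neurons among the patterns.

Agliari, Barra, Galluzzi and Isopi [5] approached this question by testing the stability of a list of candidate states. At small dilution they found hierarchical retrieval. At large dilution they found the symmetric mixture of all patterns, and they proposed a "hybrid" state as the globally stable one for very large $d$. Bifurcations at large dilution appear in the numerical solutions of [4], and linear stability was studied further in [6, 7]. Recent work keeps a picture with two regimes, hierarchical at small $d$ and equal-amplitude at large $d$ [8, 9]. A stability test, however, cannot identify the global minimum, and it can miss discontinuous transitions.

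Here we minimize over all overlap vectors, for fixed $d>2/3$ and large $P$. At low noise we find a phase that is not on the list. Almost all patterns are retrieved with the same strength, while logarithmically many are *demoted* to weaker levels, which we call *shells*. More and more shells form as the noise decreases, and no finite number of them describes the ground state as $P\to\infty$.

We use the Fourier method of Haagerup [10] for Khintchine inequalities, which Havrilla and Tkocz [11] applied to variables with an atom at zero. The shells come from secondary peaks of a characteristic function, the same peaks that produce Esseen's lattice correction to the central limit theorem [12]. In our problem the coefficients can move, and they arrange themselves to suppress these peaks.

Section 2 introduces the model and decomposes its free energy. Section 3 rules out the hybrid state, introduces the shells and states the two main theorems. Section 4 proves them, state by state. Section 5 discusses what remains open.

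## 2 The multitasking network at high dilution

There are $N$ neurons $\sigma_i=\pm1$ and $P$ patterns. The entries $\xi_i^\mu$ are independent, equal to $0$ with probability $d$ and to each of $\pm1$ with probability $q/2$, where $q=1-d$. The overlaps are $m_\mu(\sigma)=N^{-1}\sum_i\xi_i^\mu\sigma_i$. The Hamiltonian is $H_N=-\frac N2|m(\sigma)|^2$, with Gibbs weight $e^{-H_N/T}$.

For fixed $P$, the free energy per neuron tends to $\min f-T\log2$ [5], where
$$
f(m)=\tfrac12|m|^2-T\,\mathbb E\log\cosh(m\cdot\xi/T). \tag{1}
$$
At $T=0$ the last term is read as $\mathbb E|m\cdot\xi|$. An **equilibrium** is a global minimizer of $f$. Section 4.7 relates equilibria to the Gibbs measure.

The function $f$ is invariant under permutations and sign changes, so we take $m_\mu\ge0$. For $T\ge q$ the only equilibrium is $0$, and for $T<q$ the origin is not a minimum. Since $f(m)\ge\frac12|m|^2-|m|$, every $m$ with $f(m)\le0$ has $|m|\le2$.

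**Throughout, $d\in(2/3,1)$ is fixed.** Constants $c,C>0$ may depend on $d$ and on other fixed parameters. We put
$$
L=\log P,\qquad r_0=\sqrt{2q/\pi},\qquad \gamma=\frac{3d-2}{12\pi},\qquad \theta=\frac{\pi^2T\sqrt P}{r_0}. \tag{2}
$$
For $m\ne0$, let $r=|m|$, $a=r/\sqrt P$ and $x_\mu=m_\mu/a$, so that $\sum_\mu x_\mu^2=P$. The **deficit** of pattern $\mu$ is $y_\mu=1-x_\mu$. Finally,
$$
V(y)=y^2(2-y)^2,\quad g(y)=-\log(1-2q\sin^2\pi y),\quad D=\sum_\mu V(y_\mu),\quad G_k=\sum_\mu g(ky_\mu). \tag{3}
$$
Note that $V(y_\mu)=(x_\mu^2-1)^2\ge y_\mu^2$.

### 2.1 The free energy in Fourier space

The Fourier transform of $\cosh^{-2}$, integrated twice, gives
$$
T\log\cosh\frac hT=\int_0^\infty(1-\cos ht)\frac{W(t)}{t^2}\,dt,\qquad W(t)=\frac{Tt}{\sinh(\pi Tt/2)},
$$
with $W=2/\pi$ at $T=0$. We have $0<W\le2/\pi$ and $W\le Ce^{-Tt}$.

Let $\psi(u)=-\log(d+q\cos u)$. This function is real-analytic and periodic, and $g(y)=\psi(2\pi y)$. Then
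$$
f(m)=\frac{r^2}2-\int_0^\infty(1-\Phi(t))\frac{W(t)}{t^2}\,dt,\qquad \Phi(t)=e^{-\sum_\mu\psi(m_\mu t)}. \tag{4}
$$
The even function $\ell(u)=\psi'(u)/u=\int_0^1\psi''(su)\,ds$ has bounded derivatives of every order. For $|u|<\pi$, the series of $u/\sin u$ and $u\cot u$ give
$$
\frac q{\ell(u)}=1+\sum_{n\ge1}A_n\Big(\frac u\pi\Big)^{2n},\qquad A_n=2d\sum_{j\ge1}\frac{(-1)^{j-1}}{j^{2n}}-2q\sum_{j\ge1}\frac1{j^{2n}}. \tag{5}
$$
The first sum increases with $n$ and the second decreases. Hence $A_n$ increases from $A_1=\pi^2(3d-2)/6>0$, and $\ell$ decreases on $[0,\pi]$ from $q$ to $0$.

It follows that $\chi(s)=\psi(\min(\sqrt s,\pi))$ is concave on $[0,\infty)$. It satisfies $\psi(u)\le\chi(u^2)\le qu^2/2$ and
$$
\chi(s)=qs/2-\kappa s^2+O(s^3),\qquad \kappa=q(3d-2)/24 .
$$
Let $\bar f(r)$ be the right side of (4) with $\Phi$ replaced by $\bar\Phi(t)=e^{-P\chi(a^2t^2)}$. It depends on $m$ only through $r$, and
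$$
f(m)=\bar f(r)+\mathcal E(m),\qquad \mathcal E(m)=\int_0^\infty(\Phi-\bar\Phi)\frac W{t^2}\,dt. \tag{6}
$$

**Lemma 1.** *We have $\Phi\ge\bar\Phi$ everywhere. If $r\le2$ and $T\le q$, then $\mathcal E(m)\ge c\,a^4D$.*

*Proof.* By Jensen's inequality,
$$
J(t):=\log(\Phi/\bar\Phi)\ge P\chi(a^2t^2)-\sum_\mu\chi(a^2t^2x_\mu^2)\ge0 .
$$
When $t\max_\mu m_\mu$ is small, the first inequality is an equality. Expand $\chi$ around $a^2t^2$. The linear terms cancel because $\sum_\mu(x_\mu^2-1)=0$, leaving
$$
J(t)=\kappa a^4t^4D\,\big(1+O(t^2\max_\mu m_\mu^2)\big). \tag{7}
$$
On a small fixed interval $[0,t_0]$, both $W$ and $\bar\Phi$ are bounded below. Integrating $\Phi-\bar\Phi\ge\bar\Phi J$ there gives the bound. ∎

## 3 The emergence of shell states

### 3.1 The failure of the symmetric and hybrid states

At $T=0$, no local minimum of $f$ satisfies $m\cdot\xi=0$ for a nonzero $\xi\in\{0,\pm1\}^P$, because $f$ has a concave kink across each such hyperplane. All overlaps of a ground state are therefore distinct, which excludes the symmetric mixture.

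The hybrid state of [5] breaks the ties of that mixture hierarchically. It sets $\sigma_i=\operatorname{sign}\sum_\mu\xi_i^\mu$ when the sum is nonzero. Otherwise neuron $i$ follows its first non-blank entry.

**Proposition 2.** *For every $P\ge5$ and $d\in(2/3,1)$, as $N\to\infty$ a positive fraction of the neurons in the hybrid state oppose their local field.*

*Proof.* Let $p_n=\mathbb P(\xi^1+\dots+\xi^n=0)$. Exchanging $\xi^\mu$ and $\xi^{\mu+1}$ changes the hybrid rule only when the earlier entries vanish, $\xi^\mu=-\xi^{\mu+1}\ne0$, and the later entries sum to zero. The limiting overlaps thus satisfy
$$
m_\mu-m_{\mu+1}=q^2d^{\mu-1}p_{P-\mu-1}.
$$
Here $p_0=1$, $p_1=d$ and $p_3=d^3+\frac32dq^2$. A neuron with entries $(0,\dots,0,1,-1,-1,0,1)$ has $\sigma_i=+1$, but its field is
$$
m_{P-4}-m_{P-3}-m_{P-2}+m_P=q^2d^{P-4}\big(\tfrac32q^2-d^2\big)<0. \qquad\blacksquare
$$

### 3.2 A variational principle for the shells

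We begin with the motivation. If all overlaps equal $a$, then $\Phi$ returns to $1$ at $t=2\pi k/a$. When $\theta=\tau L$, the $k$-th peak adds about $P^{-1-k\tau}$ to (6). A pattern with deficit $y$ damps this peak by the factor $e^{-g(ky)}$, at a price $\gamma V(y)/P^2$ paid near $t=0$. It is worth demoting patterns until no peak costs much more than $P^{-2}$.

Writing the distribution of deficits as $L\nu$ suggests the problem
$$
\Lambda(\tau)=\inf\Big\{\int V\,d\nu:\ \int g(ky)\,\nu(dy)\ge1-k\tau\ \text{ for all }k\ge1\Big\}. \tag{8}
$$
Here $\nu$ ranges over positive measures on $(0,\frac12]$, possibly of infinite mass. The shells are the atoms of a minimizer. We first locate the best single shell.

**Lemma 3.** *The ratio $V/g$ has a unique minimizer $y_*$ on $(0,\frac12]$. It lies in $(0,\frac12)$, and the second derivative there is positive. The same holds for $V(y)/\sin^2\pi y$, with minimizer $y_\circ$.*

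*Proof.* Let $R=V'/g'$ on $(0,\frac12)$. By (5), with the convention $A_0=0$,
$$
\pi^2qR(y)=(1-y)(2-y)+\sum_{n\ge1}4^n(A_n-A_{n-1})\,y^{2n-2}p(y),\qquad p(y)=\frac{y^2(1-y)(2-y)}{1-4y^2}.
$$
We have $p(0)=p'(0)=0$ and
$$
p''(y)=-\frac12+\frac3{4(1-2y)^3}+\frac{15}{4(1+2y)^3}>0.
$$
Every term of the series is therefore convex, and $R''>0$. Also $R'(0)<0$, and $R\to\infty$ at $\frac12$.

The ratio $\rho=V/g$ is the average of $R$ over $(0,y)$ with respect to $dg$, and $\rho'=(g'/g)(R-\rho)$. If $R'(y)\le0$, then $R(y)<\rho(y)$. So at any critical point of $\rho$ we have $R'>0$, and hence $\rho''=(g'/g)R'>0$. Since $\rho$ decreases near $0$ and increases near $\frac12$, it has exactly one critical point.

For $\sin^2\pi y$, repeat the argument with the coefficients $A_n$ evaluated at $d=1$, $q=0$. ∎

Call the two minimum values $\rho_*$ and $\rho_\circ$, and put $g_*=g(y_*)$. The numbers $y_\circ\approx0.1625$ and $\rho_\circ\approx0.3734$ do not depend on $d$.

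Let $\tau_1$ be the least number in $[0,\frac12]$ such that
$$
(1-\tau)\,g(ky_*)>(1-k\tau)\,g_*\qquad\text{for all }k\ge2\text{ and }\tau\in(\tau_1,1).
$$
It exists because the right side is negative for $\tau>\frac12$.

**Proposition 4.** *The infimum in (8) is attained, and $\Lambda(\tau)>0$ exactly when $\tau<1$. Moreover:*

1. *For $\tau_1<\tau<1$, the unique minimizer is $(1-\tau)g_*^{-1}\delta_{y_*}$.*
2. *For $\tau>0$, every minimizer has finite support.*
3. *For $\tau=0$, every minimizer has infinite mass or a nonzero continuous part. In particular, its support is infinite.*
4. *The least number of atoms of a minimizer tends to infinity as $\tau\downarrow0$.*

*Proof.* We first enlarge the problem. The functions $h_k(y)=g(ky)/V(y)$ extend continuously to the compact interval $I=[-\infty,1]$, with $h_k(0)=q\pi^2k^2/2$ and $h_k(-\infty)=0$. The *relaxed problem* is to minimize the mass of a positive measure $\omega$ on $I$, subject to $\int h_k\,d\omega\ge1-k\tau$ for all $k$. A multiple of $\delta_0$ is feasible, so a minimizer exists by weak compactness.

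Every relaxed minimizer is carried by $(0,\frac12]$. Mass at $-\infty$ can be discarded. Write $\|y\|$ for the distance from $y$ to $\mathbb Z$. For finite $y\in I\setminus[0,\frac12]$ we have $g(k\|y\|)=g(ky)$ and $V(\|y\|)<V(y)$. Moving mass from $y$ to $\|y\|$ and multiplying it by $V(\|y\|)/V(y)$ preserves the constraints and lowers the cost.

Suppose there is an atom at $0$. Half of it already satisfies all constraints with $k$ larger than some $K$. For $k\le K$,
$$
h_k(y)=h_k(0)\big(1+y+O(y^2)\big).
$$
The other half can thus be replaced by a strictly lighter atom at a small $y>0$, a contradiction. Hence the relaxed minimizers are exactly the measures $V\nu$, where $\nu$ minimizes (8).

For $\tau\ge1$ the zero measure is feasible. For $\tau<1$, the constraint $k=1$ gives $\int V\,d\nu\ge(1-\tau)\rho_*$, with equality only for the measure in (1). That measure is feasible when $\tau>\tau_1$, which proves (1).

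For $\tau>0$ only finitely many constraints are nontrivial, and they are strictly feasible. By Lagrange duality, a minimizer is carried by the zeros of $V(y)-\sum_k\alpha_kg(ky)$, for finitely many multipliers $\alpha_k\ge0$. This function is analytic on $\mathbb R$ and unbounded, so it has finitely many zeros in $[0,\frac12]$. This proves (2).

If $\nu$ is finite and purely atomic, Dirichlet's simultaneous approximation theorem, applied to its heaviest atoms, gives $\inf_k\int g(ky)\,d\nu=0$. This proves (3).

Finally, suppose that minimizers with at most $s$ atoms exist along a sequence $\tau\downarrow0$. A weak limit of the measures $V\nu$ has at most $s$ atoms, is feasible at $\tau=0$, and has mass at most $\Lambda(0)$. It is a relaxed minimizer, contradicting (3). ∎

### 3.3 The phase diagram

Our first theorem shows that (8) is asymptotically exact, including at zero noise.

**Theorem 5.** *Fix $d\in(2/3,1)$. Let $P\to\infty$ and $T=T_P\ge0$, with $\theta/\log P\to\tau\in[0,\infty)$. Then*
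$$
\min f=\min\bar f+\big(\gamma\Lambda(\tau)+o(1)\big)\frac{\log P}{P^2}. \tag{9}
$$
*In particular, the ground-state energy per neuron is*
$$
-\frac{1-d}\pi+\frac{3d-2}{12\pi}\Big(\frac1P+\big(\Lambda(0)+o(1)\big)\frac{\log P}{P^2}\Big). \tag{10}
$$
*Let $m$ be an equilibrium, or any vector with $f(m)\le\min f+o(\log P/P^2)$. Every subsequence has a further subsequence along which, for some minimizer $\nu$ of (8),*
$$
\frac1{\log P}\sum_\mu\varphi(y_\mu)\longrightarrow\int\varphi\,d\nu
$$
*for all bounded continuous $\varphi$ that vanish near $0$.*

The second theorem resolves individual patterns. Call pattern $\mu$ **demoted** if its *ratio* $m_\mu/\max_\lambda m_\lambda$ is less than $1$. Let $n$ be the number of demoted patterns, so that $n=0$ is the symmetric mixture. By a **first-order transition** we mean a noise level at which equilibria with different $n$ coexist. Define
$$
\theta_c=\log\frac{4qP\log P}{\pi^3\gamma\rho_\circ},\qquad n^*=\frac1{g_*}\log\frac{P\theta}{\pi^3\gamma\rho_*\sinh\theta}. \tag{11}
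$$

**Theorem 6.** *Fix $d\in(2/3,1)$ and a small $\delta>0$. The following hold for all sufficiently large $P$.*

**(i) Threshold.** *If $\theta\ge\theta_c+\delta$ and $T<q$, the equilibrium is unique up to signs and is the symmetric mixture of all $P$ patterns. If $\theta\le\theta_c-\delta$, no equilibrium is symmetric. There is a first-order transition at some $\theta=\theta_c+o(1)$. Whenever $\theta-\theta_c\to0$, non-symmetric equilibria eventually have $n=1$, and the ratio of the demoted pattern tends to $1-y_\circ\approx0.837$.*

**(ii) Shells.** *There are $\varepsilon,C>0$ such that, if $\delta\le\theta/\log P\le1-\delta$, every equilibrium has $\varepsilon\log P\le n\le C\log P$. The ratios of the demoted patterns lie in $[\frac12,1-\varepsilon]$ and take at most $C$ distinct values.*

**(iii) Staircase.** *Uniformly for $\tau_1+\delta\le\theta/\log P\le1-\delta$, all demoted patterns of an equilibrium have the same ratio $1-y_*+o(1)$, and*
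$$
|n-n^*|\le\tfrac12+o(1).
$$
*Each subinterval on which $n^*$ runs from an integer $j$ to $j+1$ contains a first-order transition between $n=j$ and $n=j+1$.*

With Proposition 4, this gives the following diagram for large $P$.

| Noise | Equilibrium |
|---|---|
| $T\ge1-d$ | paramagnetic |
| $T<1-d$ and $\theta\ge\theta_c+\delta$ | symmetric mixture |
| $\tau_1<\tau<1$ | one shell, filled one pattern at a time |
| $0<\tau\le\tau_1$ | finitely many shells, whose number diverges as $\tau\downarrow0$ |
| $\tau=0$, including $T=0$ | limiting deficit distributions of infinite support |

## 4 Analysis of the equilibrium states

For $T>0$, differentiating (4) gives
$$
\frac{\partial f}{\partial m_\mu}=m_\mu\big(1-U(m_\mu)\big),\qquad U(z)=\int_0^\infty\Phi(t)\,\ell(zt)\,W(t)\,dt. \tag{12}
$$
At an equilibrium, $U(m_\mu)=1$ if $m_\mu>0$. If $m_\mu=0$, the second-order condition gives $U(0)\le1$.

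### 4.1 Symmetric state

Let $10L/\sqrt P\le T<q$, and let $m$ be an equilibrium. The symmetric vector of the same norm has $\Phi=\bar\Phi$ for $t\le\pi/a$. Since $\pi/a\ge\sqrt P$, comparison with this vector gives $\mathcal E(m)\le CP^{-10}$. By Lemma 1,
$$
\sum_\mu(m_\mu^2-a^2)^2=a^4D\le CP^{-10},
$$
so $\max_\mu m_\mu\le3/\sqrt P$.

We have $\ell'\le0$ on $[0,\pi]$, $\ell'(u)\le-cu$ for small $u\ge0$, and $|\ell'(u)|\le Cu$ for all $u\ge0$. For $0<z\le3/\sqrt P$ and large $P$, therefore,
$$
\frac{U'(z)}z\le-c\int_0^1\Phi Wt^2\,dt+C\int_{\sqrt P}^\infty Wt^2\,dt<0.
$$
Indeed, the first integral is bounded below and the second tends to zero. Any overlap smaller than the largest would have $U(m_\mu)>1$. So all overlaps are equal.

For every $T>0$, the function $f$ is strictly convex in $r^2$ along a ray. The common amplitude is therefore unique. This proves Theorem 6(i) in this range.

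### 4.2 The reduced free energy

**In Sections 4.2–4.6 we assume $\theta=O(L)$**, that is, $T=O(L/\sqrt P)$.

We first locate the radius. Since $\int_0^\infty(2/\pi-W)t^{-2}dt=O(T)$, a change of scale gives
$$
\bar f(r)=\frac{r^2}2-r_Pr+O(T),\qquad r_P=\frac2\pi\int_0^\infty\frac{1-e^{-P\chi(t^2/P)}}{t^2}\,dt=r_0-\frac\gamma{r_0P}+O(P^{-2}). \tag{13}
$$
For the last equality, write the exponential as $e^{-qt^2/2}\big(1+\kappa t^4/P+O((t^6+t^8)/P^2)\big)$ for $t\le L$, and bound it by $e^{-cL^2}$ for $t>L$.

A symmetric vector has $\mathcal E\le a$, so $\min f\le\min\bar f+CP^{-1/2}$. By (13), for large $P$,
$$
|r-r_0|\le P^{-1/5} \tag{14}
$$
holds for every minimizer of $\bar f$ and every $m$ with $f(m)\le\min f+O(P^{-1/2})$.

Call $y\in(-\infty,1]^P$ **admissible** if, with $x_\mu=1-y_\mu$, we have $D\le L^2$ and $|\sum_\mu(x_\mu^2-1)|\le L^2$. Put
$$
B_k=\frac{P\theta}{\pi^3k\sinh k\theta},\qquad \lambda_k=B_ke^{-G_k},
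$$
with $B_k$ defined by continuity at $\theta=0$.

**Lemma 7.** *Fix $K\ge1$. Let $y$ be admissible, let $r$ satisfy (14), and set $m=rx/|x|$. Then*
$$
P^2\int_0^{(2K+1)\pi/a}(\Phi-\bar\Phi)\frac W{t^2}\,dt=\gamma D+\big(1+O(P^{-1/6})\big)\sum_{k=1}^K\lambda_k+O(P^{-1/6}). \tag{15}
$$

*Proof.* Rescaling $x$ to $|x|^2=P$ moves the vectors $(x_\mu)$ and $(x_\mu^2)$ by $O(L^2/\sqrt P)$ in Euclidean norm. Since $\sqrt g$ is Lipschitz, $D$ and $G_1,\dots,G_K$ change by $O(L^3/\sqrt P)$. We may thus assume $|x|^2=P$ and $D\le2L^2$. In particular, $\max_\mu x_\mu^2=O(L)$.

Write $t=2\pi k/a+s$, with $0\le k\le K$ and $|s|\le\pi/a$.

*Between the peaks.* At least $P/2$ indices have $|y_\mu|\le2L/\sqrt P$. If $|s|\ge L^2$, then for these indices $m_\mu t$ is at distance at least $a|s|/2$ from $2\pi\mathbb Z$. Since $\psi(u)\ge c\operatorname{dist}(u,2\pi\mathbb Z)^2$, we get $\Phi(t)\le e^{-cL^4}$. These regions are negligible.

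*Shape of the peaks.* Let $|s|\le L^2$. A smooth function $F$ of at most quadratic growth satisfies
$$
|F(x)-F(1)-\tfrac12F'(1)(x^2-1)|\le C(x^2-1)^2\qquad(x\ge0).
$$
Hence $\sum_\mu F(x_\mu)=PF(1)+O(D)$. Expand $\sum_\mu\psi(2\pi kx_\mu+ax_\mu s)$ to second order in $s$, and apply this identity to $x\psi'(2\pi kx)$ and $x^2\psi''(2\pi kx)$. Their values at $1$ are $0$ and $q$. All errors, including the cubic remainder, are $O(L^7/\sqrt P)$. With $G_0=0$, we obtain
$$
\Phi(2\pi k/a+s)=e^{-G_k-qr^2s^2/2}\big(1+O(P^{-1/3})\big). \tag{16}
$$

*Secondary peaks.* For $k\ge1$, up to factors $1+O(P^{-1/6})$,
$$
W(t)=\frac2\pi\frac{k\theta}{\sinh k\theta},\qquad t^{-2}=\frac{r_0^2}{4\pi^2k^2P},\qquad \int_{|s|\le L^2} e^{-qr^2s^2/2}\,ds=\frac\pi q.
$$
The first estimate uses (14) and the fact that $\log(v/\sinh v)$ is $1$-Lipschitz. Therefore
$$
P^2\int_{|s|\le L^2}\Phi\,\frac W{t^2}\,ds=\lambda_k\big(1+O(P^{-1/6})\big). \tag{17}
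$$
Here $\bar\Phi\le e^{-cP}$ is negligible.

*Central peak.* For $k=0$, write $\Phi-\bar\Phi=\Phi(1-e^{-J})$ and use (7) and (16). The contribution to (15) is $\gamma D(1+O(P^{-1/5}))$, because
$$
\frac2\pi\kappa r_0^4\int_0^\infty t^2e^{-qr_0^2t^2/2}\,dt=\gamma. \tag{18}
$$
Adding the contributions proves (15). ∎

### 4.3 Shell states: proof of Theorem 5

For each fixed $k$, we have $B_k=P^{1-k\tau+o(1)}$.

*Upper bound.* Fix $K\ge2$. Discretize a minimizer of (8) and add a small atom at an irrational point. This gives a finitely supported measure $\nu'$ with $\int V\,d\nu'\le\Lambda(\tau)+1/K$ that satisfies the first $K$ constraints strictly. Choose the deficits as follows:

- for each atom $z$ of $\nu'$, give $\lfloor L\nu'(\{z\})\rfloor$ patterns the deficit $z$;
- give $\lceil4L/q\rceil$ further patterns independent uniform deficits in $[0,1/K]$;
- give all other patterns deficit $0$.

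For large $P$ this vector is admissible. Every realization has $D\le(\Lambda(\tau)+C/K)L$, with $C$ independent of $K$, and $\lambda_k\to0$ for $k\le K$. Let $r$ minimize $\bar f$, and put $m=rx/|x|$.

The random patterns control the frequencies not covered by Lemma 7. After the substitution $u=rt/|x|$, those frequencies contribute to $\mathcal E$ at most
$$
CP^{-1/2}\int_{2\pi K}^\infty\ \prod_{\mu\ \mathrm{random}}(d+q\cos x_\mu u)\,\frac{du}{u^2}.
$$
For $u\ge2\pi K$, each factor has expectation at most $d+2qK/u\le1-q/2$. The product therefore has expectation at most $P^{-2}$. For some realization the contribution is $O(P^{-5/2})$.

Apply Lemma 7, and let first $P$ and then $K$ tend to infinity. This proves the upper bound in (9).

*Lower bound and convergence.* Let $m$ be as in the theorem. The upper bound and (6) give
$$
P^2\mathcal E(m)\le(\gamma\Lambda(\tau)+o(1))L.
$$
By (14) and Lemma 1, $D=O(L)$, so the deficits are admissible. The integrand of $\mathcal E$ is nonnegative. Lemma 7 therefore gives $D\le(\Lambda(\tau)+o(1))L$, and $\lambda_k=O(L)$ for each fixed $k$. The second estimate implies
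$$
G_k\ge(1-k\tau-o(1))L.
$$

Consider $\omega_P=L^{-1}\sum_\mu V(y_\mu)\delta_{y_\mu}$ on $I$. Its mass is $D/L$, and $\int h_k\,d\omega_P=G_k/L$. Every weak limit is feasible for the relaxed problem and has mass at most $\Lambda(\tau)$. By the proof of Proposition 4, it equals $V\nu$ for a minimizer $\nu$.

Testing against $\varphi/V$ gives the stated convergence. Also $D/L\to\Lambda(\tau)$, so Lemma 7 gives the lower bound in (9). At $T=0$, formula (13) gives $\min\bar f=-r_P^2/2$, and (10) follows. ∎

### 4.4 Exact degeneracy: proof of Theorem 6(ii)

Assume $\delta L\le\theta=O(L)$. It suffices to argue along a subsequence of an arbitrary sequence of equilibria, since uniform constants then follow by contradiction. We may assume $\theta/L\to\tau$.

Take $K=\lceil6/\delta\rceil$. From $W\le Ce^{-Tt}$, for each fixed $j\ge0$,
$$
\int_{(2K+1)\pi/a}^\infty(at)^jW\,dt\le C_ja^{-1}e^{-K\theta/2}=O(P^{-5/2}). \tag{19}
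$$
Thus (15) holds with $P^2\mathcal E$ on the left. Put $\mathcal F(y)=\gamma D+\sum_{k\le K}\lambda_k$. An equilibrium minimizes $\mathcal E$ on its sphere, and its deficit vector $y$ has $\mathcal F(y)=O(L)$. Hence
$$
\mathcal F(y)\le\mathcal F(y')+O(P^{-1/7})\qquad\text{for every admissible }y'. \tag{20}
$$

*Moving one pattern.* Replacing $y_\mu$ by $\|y_\mu\|$ leaves every $G_k$ unchanged, so $V(y_\mu)\le V(\|y_\mu\|)+o(1)$. All deficits therefore lie within $o(1)$ of $[0,\frac12]$.

Next choose an index with $|y_\mu|\le2L/\sqrt P$, and move its deficit to $z\in[0,\frac12]$. By (20),
$$
2q\sum_{k\le K}\lambda_k\sin^2\pi kz\le\gamma V(z)+o(1). \tag{21}
$$
The choice $z=1/(2K)$ shows that the $\lambda_k$ are bounded. Pass to limits $\bar\lambda_k$. Since $V(z)=4z^2-4z^3+z^4$ and the left side of (21) has no cubic term, we get the strict inequality
$$
2q\pi^2\sum_k k^2\bar\lambda_k<4\gamma .
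$$
In other words, $S(z)=\gamma V(z)-\sum_k\bar\lambda_kg(kz)$ satisfies $S''(0)>0$.

*The self-consistency equation.* We claim that, with all derivatives, uniformly on $[-\frac14,\frac34]$,
$$
\Psi_P(z):=r_0^2P\big[U(a(1-z))-U(a)\big]\longrightarrow\Psi(z):=\frac{S'(z)}{1-z}. \tag{22}
$$
Put $x=1-z$ and split the integral in (12) as in Lemma 7.

- On the central peak, $\ell(u)=q-4\kappa u^2+O(u^4)$. By (16) and (18), the limiting contribution is $4\gamma(1-x^2)$.
- On the $k$-th peak, $at\to2\pi k$ and $\ell(2\pi k)=0$. By (17), the limiting contribution is $(2\pi k)^2\bar\lambda_k\,\ell(2\pi kx)$.
- The regions between the peaks are negligible, and so is the tail by (19).

These contributions sum to $S'(z)/x$. The same estimates apply to each derivative, because $\partial_x^j\ell(axt)=(at)^j\ell^{(j)}(axt)$ and $\ell^{(j)}$ is bounded. This proves (22).

All overlaps are positive, so by (12) the function $\Psi_P$ takes a common value at all the deficits. That value tends to $\Psi(0)=0$, because some deficit tends to $0$.

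The function $\Psi$ is analytic and $\Psi'(0)>0$. It therefore has finitely many zeros in the interval, each of finite order. By (22) and Rolle's theorem, the deficits take a bounded number of values. Moreover, **all deficits near a simple zero of $\Psi$ coincide**.

In particular, the deficits in some fixed interval $[-\varepsilon,\varepsilon]$ share one value $y_0$, which corresponds to the largest overlap. Since $g'(k/2)=0$, we have $\Psi(\frac12)>0$. After decreasing $\varepsilon$, all other deficits lie in $[\varepsilon,\frac12-\varepsilon]$.

Their number satisfies $n\le D/V(\varepsilon)=O(L)$. The identity $\sum_\mu x_\mu^2=P$ then gives $y_0=O(L/P)$. So the undemoted patterns contribute only $O(L^2/P)$ to $D$, $G_k$ and $\mathcal F$, and we omit them below. Finally,
$$
n\ge D-o(1)=(\Lambda(\tau)+o(1))L,
$$
and $\Lambda(\tau)>0$ for $\tau<1$. ∎

This argument shows that demoted ratios stay away from $1$ throughout the range $\delta L\le\theta=O(L)$. Hence, for fixed large $P$, the noise levels in this range that admit an equilibrium with a given $n$ form a closed set.

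### 4.5 The first demotion: proof of Theorem 6(i)

By Section 4.1 we may assume $\theta=O(L)$. Put $B_c=\gamma\rho_\circ/(2q)$. The quantity $B_1$ decreases in $\theta$, and for bounded $\theta-\theta_c$,
$$
B_1=(1+o(1))\,B_c\,e^{\theta_c-\theta}.
$$

Suppose $\theta\ge\theta_c-1$. Then $B_k\to0$ for $k\ge2$. Let $y_1,\dots,y_n$ be the demoted deficits, and put $w_i=2q\sin^2\pi y_i$. Comparing with $y'=0$ in (20) gives
$$
o(1)\ge\sum_i\big(\gamma V(y_i)-B_1w_i\big)+B_1\Big(\sum_iw_i-1+\prod_i(1-w_i)\Big). \tag{23}
$$
Each term of the first sum is at least $\gamma(1-B_1/B_c)V(y_i)$. The last bracket is nonnegative, and it is at least $w_1w_2$ if $n\ge2$. By Section 4.4, the $V(y_i)$ and $w_i$ are bounded away from zero. Also $n$ is bounded, since $\gamma D\le B_1+o(1)$.

If $\theta\ge\theta_c+\delta$, then (23) forces $n=0$, and the amplitude is unique as in Section 4.1. If $\theta-\theta_c\to0$, then (23) forces $n\le1$. When $n=1$, it also gives $V(y_1)/\sin^2\pi y_1\to\rho_\circ$, so $y_1\to y_\circ$ by Lemma 3.

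Conversely, suppose that symmetric equilibria exist along a sequence with $\theta\le\theta_c-\delta$. They have $D=0$, so Section 4.3 forces $\theta/L\to1$. They also have $\lambda_1=B_1$. Inequality (21) at $z=y_\circ$ then gives $B_1\le B_c+o(1)$, a contradiction.

Finally, the sets of $\theta$ with a symmetric equilibrium and with a non-symmetric one are closed. They cover $[\theta_c-\delta,\theta_c+\delta]$ and each contains an endpoint, so they intersect. Since $\delta$ is arbitrary, this gives the transition. ∎

### 4.6 The staircase: proof of Theorem 6(iii)

Let $\theta/L\to\tau\in(\tau_1,1)$. Proposition 4(1) and the convergence of $\omega_P$ give
$$
G_k/L\to(1-\tau)g(ky_*)/g_*.
$$
By the definition of $\tau_1$, we have $\lambda_k=O(P^{-c})$ for $2\le k\le K$.

Put $Q=V-\rho_*g$ and $\Theta(u)=e^{-u}-1+u\ge0$. Let $G^*=g_*n^*$, so that $B_1=\gamma\rho_*e^{G^*}$. Then
$$
\gamma^{-1}\mathcal F=\rho_*(G^*+1)+\sum_{i=1}^nQ(y_i)+\rho_*\Theta(G_1-G^*)+O(P^{-c}). \tag{24}
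$$
By Lemma 3, $Q>0$ on $(0,\frac12]\setminus\{y_*\}$. Since $g'(y_*)>0$, there is $b>0$ such that $Q(z)\sim b\,(g(z)-g_*)^2$ as $z\to y_*$.

Let $n'$ be an integer nearest to $n^*$. As a trial vector, give $n'$ patterns the deficit $z$ near $y_*$ that solves $n'g(z)=G^*$, and give the others deficit $0$. The ratios $G_k/L$ have the same limits as before, so (24) holds for this vector too. By (20), the equilibrium satisfies
$$
\sum_iQ(y_i)+\rho_*\Theta(G_1-G^*)\le\frac{bg_*^2+o(1)}{4n^*}. \tag{25}
$$

The right side tends to zero, since $n^*$ has order $L$. Thus every demoted deficit tends to $y_*$, and $G_1=G^*+o(1)$. It follows that $\bar\lambda_1=\gamma\rho_*$ and $S=\gamma Q$. The point $y_*$ is then a simple zero of $\Psi$, so the demoted deficits coincide.

Now $n/n^*\to1$, and the sum in (25) equals
$$
(b+o(1))\,\frac{(G^*-ng_*+o(1))^2}{n^*}.
$$
Hence $|n-n^*|\le\frac12+o(1)$.

Where $n^*$ runs from $j$ to $j+1$, only $n=j$ and $n=j+1$ occur, and each is forced at one endpoint. The two corresponding closed sets must intersect. ∎

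### 4.7 Finite networks

We finish with the standard localization argument (see [13]), in the form needed here.

**Proposition 8.** *Let $N\to\infty$, with $P\le N^{1/5}$ and $0\le T\le1$. Draw $\sigma$ from the Gibbs measure, or take a ground state if $T=0$. Then $f(m(\sigma))-\min f=O(\sqrt{P/N})$ in probability.*

For fixed $P$, the overlaps therefore concentrate on the equilibria. If $P\to\infty$ and $\theta/\log P\to\tau$, the description in Theorem 5 applies in probability to the actual overlaps, because $\sqrt{P/N}\le P^{-2}$. This includes the scaling $P\sim\log N$ of [5].

*Proof.* Put $\epsilon=\sqrt{P/N}$. Let $f_N$ be (1) with $\mathbb E$ replaced by the average over neurons. For a $1$-Lipschitz function $F$ with $F(0)=0$, symmetrization and the contraction principle [14, Theorem 4.12] give
$$
\mathbb E\sup_{|z|\le3}\Big|\frac1N\sum_iF(z\cdot\xi_i)-\mathbb EF(z\cdot\xi)\Big|\le12\epsilon.
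$$
So $\sup_{|z|\le3}|f_N-f|=O(\epsilon)$ in probability. Taking $F=|\cdot|$ and using homogeneity, we also get $f_N(z)\ge\frac12|z|^2-|z|$ for all $z$, with probability tending to one.

At $T=0$, the vector $m(\sigma)$ minimizes $f_N$, and the claim follows.

For $T>0$, put $M=N/T$. Add to $m(\sigma)$ an independent centred Gaussian vector of covariance $M^{-1}\mathrm{Id}$. The sum $z$ has density proportional to $e^{-Mf_N(z)}$. Since the Hessian of $f_N$ is at most the identity, the normalizing constant is at least $(2\pi/M)^{P/2}e^{-M\min f_N}$. Hence
$$
\mathbb P\big(f_N(z)>\min f_N+\epsilon\big)\le(M/2\pi)^{P/2}e^{-(M-1)\epsilon}\int e^{|v|-|v|^2/2}\,dv+o(1)\longrightarrow0.
$$
With probability tending to one, therefore, $f_N(z)\le\min f_N+\epsilon$ and $|z|\le3$. Finally, $|z-m(\sigma)|=O(\epsilon)$ in probability, and $f$ is $5$-Lipschitz on the ball of radius $4$. ∎

## 5 Discussion

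For $d>2/3$ and many patterns, the network favours equal overlaps. Equal overlaps, however, put the local field on a lattice, which is costly at low noise. The network removes this cost by weakening a logarithmic number of patterns. The hybrid state does the opposite, by giving a few patterns priority.

The hierarchy of shells has an arithmetic origin. Any finite set of levels is nearly commensurate with some finer lattice, and that lattice becomes costly at a lower noise level. The resulting picture resembles the passage from finite-step to full replica symmetry breaking, although the symmetry broken here is the permutation of patterns.

At $T=0$ we have $\max_{|v|=1}\mathbb E|v\cdot\xi|=\sqrt{-2\min f}$. Formula (10) therefore also gives the large-$P$ expansion of the best upper Khintchine constant for these three-valued variables, including a logarithmic term.

Our main theorems are asymptotic in $P$ at fixed $d$. They do not cover $d\le2/3$, or a dilution that tends to $1$ with $P$. For $\tau\le\tau_1$ we have not proved that the minimizer of (8) is unique. It also remains open whether the ground-state distribution consists of discrete shells accumulating at zero deficit or has a continuous part.
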